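# Robust and efficient inference from an exact posterior via transport tilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian procedures usually gain their robustness by giving up the likelihood. We show that this is unnecessary, even when the data are both contaminated and displaced. Consider a compactly parameterized family of positive, jointly continuous densities on $\mathbb R^d$, and a prior giving mass at least $(s/A)^p$ to total variation balls of radius $s$. We construct a proper hierarchical model with this marginal prior that depends on neither the sample size nor the amount of contamination. Its exact posterior obeys a minimum distance inequality on every data set. In particular, suppose an adversary inspects a sample from the family, replaces a fraction $\varepsilon$ of it, and moves the rest by an average distance $\rho$. With high probability, the posterior stays within $(2+\gamma)(\varepsilon+\rho/\sigma)+O(\sqrt{p\log n/n})$ of the truth, in the transport metric with cost $\min(1,\|x-y\|/\sigma)$. Here $\gamma\in(0,1]$ and $\sigma>0$ are chosen in advance. On clean data from the family, the expected total variation distance to the standard parametric posterior is $O(1/n)$. The factor $2$ cannot be lowered in general, and already for a normal mean no procedure that tracks the standard posterior at a polynomial rate can remove the logarithm. The results are statistical, and we do not provide an efficient sampler.

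## 1 Introduction

A parametric model is useful because its parameters can be interpreted and given a prior. When the model is correct and regular, Bayes' rule also delivers efficient estimates and calibrated credible sets. Real data, however, contain gross errors, and also small errors, such as rounding, that affect every observation. A single gross error can carry the standard posterior across the whole parameter space.

The usual remedy is to replace the likelihood. Examples include disparity posteriors (Hooker and Vidyashankar, 2014), coarsened posteriors (Miller and Dunson, 2019), kernel-based posteriors (Chérief-Abdellatif and Alquier, 2020) and posteriors built from robust tests (Baraud, 2024). The $\rho$-posterior of Baraud and Birgé (2020) is robust in Hellinger distance and merges with the standard posterior in regular, correctly specified models. Khribch and Alquier (2026) give a variational version. None of these procedures is obtained by conditioning on the observed data in a probability model. Hellinger neighborhoods also exclude rounded data, whose law is singular. Joint contamination and displacement has been studied from a frequentist viewpoint by Nietert et al. (2024). Ma et al. (2023) and Jacobs et al. (2026) develop estimators based on robust transport.

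Exact Bayesian remedies have more limited guarantees. Contamination models can reject outliers that drift to infinity (Box and Tiao, 1968; Hamura et al., 2023). The Dirichlet process posterior of a minimum distance functional is robust (Dellaporta et al., 2022). There the parameter is a derived quantity, its prior is not freely chosen, and the parametric posterior is not in general recovered on clean data.

Chakraborty, Bhattacharya and Pati (2023) asked for a robust procedure that is centered on a parametric family $F_\theta$, keeps the user's prior on $\theta$, and comes from a generative model. Their D-BETEL extends the exponentially tilted empirical likelihood of Schennach (2005), re-weighting the sample until it lies in a transport ball around $F_\theta$. They motivate it, at fixed sample size, as a limit of nonparametric priors restricted to $\theta$-dependent slices. The radius of the ball is tuned by cross-validation, and robustness is examined by simulation.

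We prove that their goal can be met by a single proper model, with finite-sample guarantees and no asymptotic loss of efficiency. The model differs from D-BETEL but uses its two ingredients. We keep the slices, and we move the exponential tilting from the likelihood into the prior. A prior that is stable under tilting by Kantorovich potentials has a useful deterministic property. Any distribution that disagrees with the data on one potential loses, by an exponential factor in likelihood, to one of its own tilts. No Kullback–Leibler support condition is needed, and the data need not have a sampling distribution at all.

For compactly parameterized families of positive continuous densities with polynomial prior mass, we obtain the following.

1. On every data set, the posterior behaves like a minimum distance estimator (Theorem 1).
2. It therefore withstands outliers, displacements and misspecification together, without knowing their size. The corruption may be chosen after the sample is seen (Theorem 2).
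3. On clean data, it is within $O(1/n)$ of the standard posterior in expected total variation (Theorem 3).

To our knowledge, no exact posterior was previously known to have the last two properties together.

Several ingredients are borrowed. Mixing a parametric model with exponential perturbations of it is the goodness-of-fit prior of Verdinelli and Wasserman (1998). Changing variables in the prior along a tilt is a standard step in semiparametric Bernstein–von Mises theorems (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). Finite classes of test functions built from a net are due to Yatracos (1985). The factor $2$ is that of minimum distance functionals (Donoho and Liu, 1988), and Zhu et al. (2022) use weakened metrics for the same purpose as we do.

Section 2 gives the model and the main results, and Section 3 treats Gaussian means and mixtures. Proofs are in the supplementary material.

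## 2 The tilted slice model

Let $\mathcal F=\{F_\theta:\theta\in\Theta\}$ have Lebesgue densities $f_\theta$ on $\mathbb R^d$, and let $\pi$ be a prior on $\Theta$. Write $Pg=\int g\,dP$ and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. For $x=(x_1,\dots,x_n)$, let $\nu_x=n^{-1}\sum_i\delta_{x_i}$.

**Assumptions.**

(A1) $\Theta$ is a compact metric space, and $(\theta,y)\mapsto f_\theta(y)$ is continuous and strictly positive.

(A2) For some integer $p\ge1$ and some $A\ge1$,
$$\pi\{\theta':\mathrm{TV}(F_{\theta'},F_\theta)\le s\}\ge (s/A)^p\qquad\text{for all }\theta\in\Theta,\ 0<s\le1 .$$

Assumption (A2) holds if $\Theta$ is a convex body in $\mathbb R^p$, the prior density is bounded below, and $\theta\mapsto F_\theta$ is Lipschitz in total variation. Identifiability is not required.

Fix a length scale $\sigma>0$, a tolerance $\gamma\in(0,1]$, and a prior probability of misspecification $\eta\in(0,1)$. Let $\mathcal G$ be the class of $\sigma^{-1}$-Lipschitz functions $g:\mathbb R^d\to[0,1]$. By Kantorovich–Rubinstein duality (Villani, 2003),
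$$\mathrm D(P,Q):=\inf_{X\sim P,\,Y\sim Q}\mathbb E\min\Big\{1,\frac{\|X-Y\|}{\sigma}\Big\}=\max_{g\in\mathcal G}\,(Pg-Qg).\tag{2.1}$$
We call a maximizer a Kantorovich potential. Note that $\mathrm D\le\min(\mathrm{TV},W_1/\sigma)$.

### 2.1 A restricted transport metric

In high dimension $\mathrm D$ cannot be estimated at a parametric rate, so we restrict the potentials in (2.1) to those needed to compare members of $\mathcal F$. We first introduce some auxiliary functions.

Put $m=8p$ and choose disjoint nonempty open sets $U_0,\dots,U_m\subset\mathbb R^d$. Define
$$u_j(y)=\min\{1,\operatorname{dist}(y,U_j^c)/\sigma\},\qquad a=\min_{0\le j\le m}\ \inf_{\theta}F_\theta u_j .$$
By (A1) and Scheffé's theorem, $\theta\mapsto F_\theta$ is continuous in total variation. Hence $a>0$ and $\mathcal F$ is tight. We can therefore choose a distant closed unit ball $U_*$ such that
$$u_*(y)=\{1-\operatorname{dist}(y,U_*)/\sigma\}_+$$
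satisfies $F_\theta u_*\le1/2$ for all $\theta$.

For $\ell\ge0$, choose a maximal subset of $\mathcal F$ whose pairwise total variation distances exceed $s_\ell=\gamma2^{-\ell}/64$. Choose one Kantorovich potential for each ordered pair in this net. Let $\mathcal G_\ell\subset\mathcal G$ consist of $u_*,u_0,\dots,u_m$ and the potentials chosen at levels $0,\dots,\ell$. This set is finite by Lemma S1.

**Definition 1.** The restricted transport metric is
$$\Delta(P,Q)=\sup_{\ell\ge0}\ \min\Big\{2^{-\ell},\ \max_{g\in\mathcal G_\ell}|Pg-Qg|\Big\}.$$
We write $\Delta(Q,\mathcal F)=\min_\theta\Delta(Q,F_\theta)$.

Thus $\Delta$ is a pseudo-metric with $\Delta\le\mathrm D$. On $\mathcal F$ it is at least $(1-\gamma/8)\mathrm D$, again by Lemma S1.

### 2.2 The generative model

We first define a law $M$ for a random distribution $Q$. Draw the following independently.

- A base density $h$. With probability $1/2$ it is $f_\vartheta$ with $\vartheta\sim\pi$. Otherwise it is uniform on $U_*$.
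- A vector $\beta$, uniform on $[0,1]^m$.
- An integer $K\ge0$ with $\Pr(K=k)=2^{-k-1}$.
- Independent pairs $(\lambda_k,g_k)$, $k\ge1$. Here $\lambda_k\sim\mathrm N(0,1)$. Independently, $g_k$ is uniform on $\mathcal G_\ell$, where the level $\ell$ is drawn with probability $2^{-\ell-1}$.

Let $Q$ have density
$$q(y)\ \propto\ h(y)\exp\Big\{\sum_{j=1}^m\beta_j1_{U_j}(y)+\sum_{k=1}^K\lambda_kg_k(y)\Big\}.\tag{2.2}$$

In place of a ball of fixed radius, we use the slice
$$S_\theta=\big\{Q:\ \mathrm D(F_\theta,F_{\theta'})\le(2+\gamma)\,\Delta(Q,F_{\theta'})\ \text{ for all }\theta'\in\Theta\big\}.\tag{2.3}$$
It contains $F_\theta$, and more generally every $Q$ for which $F_\theta$ is a nearly best approximation in $\mathcal F$. Moreover $M(S_\theta)\ge1/2$ (Lemma S2). The uniform base density is included only to secure this last bound.

**Definition 2.** The tilted slice model is
$$\theta\sim\pi,\qquad P\mid\theta\ \sim\ (1-\eta)\,\delta_{F_\theta}+\eta\,M(\cdot\mid S_\theta),\qquad x_1,x_2,\ldots\mid\theta,P\ \overset{\text{i.i.d.}}{\sim}\ P.\tag{2.4}$$

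The prior of $\theta$ is exactly $\pi$, and nothing in (2.4) depends on $n$. We write $\Pi(\cdot\mid x)$ for the posterior of $(\theta,P)$ given by Bayes' formula with the densities $f_\theta$ and (2.2).

### 2.3 Robustness and efficiency

For $t\ge0$, define
$$r_n(t)=\Big[\frac{12p\log\{8An/(a\gamma)\}+\log(1/\eta)+t}{n}\Big]^{1/2}.$$

**Theorem 1.** Assume (A1)–(A2). For every $n\ge1$, every $x\in(\mathbb R^d)^n$ and every $t\ge0$, the posterior is well defined and
$$\Pi\{\Delta(P,\nu_x)>2r_n(t)\mid x\}\le e^{-t}.\tag{2.5}$$
Consequently, with posterior probability at least $1-e^{-t}$,
$$\mathrm D(F_\theta,F_{\theta'})\le(2+\gamma)\{\Delta(\nu_x,F_{\theta'})+2r_n(t)\}\qquad\text{for all }\theta'\in\Theta.\tag{2.6}$$

There is no exceptional set of data in Theorem 1, so it can be applied to data chosen by an adversary.

**Theorem 2.** Assume (A1)–(A2). Let $Y_1,\dots,Y_n$ be independent, and let $P_0$ be the average of their laws. With probability at least $1-e^{-t}$, simultaneously for all $x\in(\mathbb R^d)^n$ and all $\theta^\star\in\Theta$,
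$$\Pi\Big[\mathrm D(F_\theta,F_{\theta^\star})>(2+\gamma)\{\mathrm D(\nu_x,\nu_Y)+\mathrm D(P_0,F_{\theta^\star})\}+9r_n(t)\ \Big|\ x\Big]\le e^{-t}.\tag{2.7}$$

Call $x$ an *$(\varepsilon,\rho)$-corruption* of $Y$ if there is a set $I$ of at most $\varepsilon n$ indices with $n^{-1}\sum_{i\notin I}\|x_i-Y_i\|\le\rho$. In that case $\mathrm D(\nu_x,\nu_Y)\le\varepsilon+\rho/\sigma$. The coefficient of this term in (2.7) does not depend on the dimension or on the family.

Next we compare with the standard posterior $\pi(d\theta\mid x)\propto\prod_if_\theta(x_i)\,\pi(d\theta)$.

**Theorem 3.** Assume (A1)–(A2), and let $Y_1,\dots,Y_n$ be i.i.d. from $F_{\theta^\star}$. For every $\theta^\star\in\Theta$ and $n\ge1$,
$$\mathbb E\,\mathrm{TV}\big\{\Pi(\theta\in\cdot\mid Y),\ \pi(\cdot\mid Y)\big\}\le\frac4n+\frac{4\eta}{1-\eta}\Big[An^2\Big\{\frac{24\,r_n(\log n)}{a}\Big\}^8\Big]^p .$$
For a fixed model the second term is $O\{(\log n)^{4p}n^{-2p}\}$, so the bound is $O(1/n)$ uniformly in $\theta^\star$.

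Whenever the standard posterior satisfies the Bernstein–von Mises theorem at $\theta^\star$, so does ours, with the same efficient variance. The agreement is also closer than the $n^{-1/2}$ scale of second-order corrections.

When the misfit is visible in the data, the posterior does not collapse to a point.

**Corollary 1.** Assume (A1)–(A2). If $\Delta(\nu_x,\mathcal F)\ge4r_n(t)$, then for every Borel set $B\subset\Theta$,
$$\Pi(\theta\in B\mid x)\le e^{-t}+2\Big\{\frac{4A}{\gamma\,\Delta(\nu_x,\mathcal F)}\Big\}^p\pi(B).$$

By (2.6) and Corollary 1, the observed misfit controls the spread of the posterior from both sides. It takes over the role of the radius that D-BETEL has to tune.

Both terms in (2.7) are sharp in the following sense.

**Proposition 1.**

(a) Let $\mathcal F$ consist of two distinct distributions, and let $t=1$. No data-dependent distribution on $\Theta$ satisfies Theorem 2 for all $n$ with $2+\gamma$ replaced by a constant $c<2$ and $9r_n(t)$ replaced by a sequence tending to zero.

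(b) Let $F_\theta=\mathrm N(\theta,1)$, with $\pi$ uniform on $[-1,1]$. Suppose data-dependent distributions $\widetilde\Pi_n$ satisfy $\mathbb E\,\mathrm{TV}\{\widetilde\Pi_n,\pi(\cdot\mid Y)\}=O(n^{-b})$ under $F_0$, for some $b>0$. Then for every $C>0$ there is $c>0$ with the following property. If $\varepsilon_n=c\sqrt{\log n/n}$ and the data are i.i.d. from $(1-\varepsilon_n)F_0+\varepsilon_n\mathrm N(2C,1)$, then $\widetilde\Pi_n(\theta>C\varepsilon_n)\to1$ in probability.

By (b), polynomial agreement with the standard posterior rules out every error bound of the form $O(\varepsilon)+o(\sqrt{\log n/n})$.

## 3 Robust Bayesian inference in Gaussian models

### 3.1 A multivariate mean

**Corollary 2.** Let $F_\theta=\mathrm N_d(\theta,I)$, let $\pi$ be uniform on $\{\|\theta\|\le R\}$ with $R\ge1$, and take $\sigma=1$. The sets $U_j$ can be chosen so that, for an absolute constant $C$,
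$$r_n(t)^2\le C\,\frac{d\log(2ndR/\gamma)+\log(1/\eta)+t}{n}.$$
Let $Y$ be a sample from $F_{\theta^\star}$ with $\|\theta^\star\|\le R$, and suppose $b=(2+\gamma)(\varepsilon+\rho)+9r_n(t)<1$. With probability at least $1-e^{-t}$, every $(\varepsilon,\rho)$-corruption $x$ of $Y$ satisfies
$$\Pi\Big\{\|\theta-\theta^\star\|>2\sqrt2\,\Phi^{-1}\Big(\frac{1+b}2\Big)\ \Big|\ x\Big\}\le e^{-t}.$$
The radius is at most $4b$ when $b\le1/2$.

The minimax rate for an unrestricted mean under outliers is $\varepsilon+\sqrt{d/n}$ (Chen et al., 2018), and a common shift of the data shows that the term $\rho$ is unavoidable. The corollary attains the sum of these rates, with a logarithm in the sampling term only. When $\rho=0$, any outlier fraction below $1/(2+\gamma)$ gives a radius that is bounded independently of $R$ once $r_n(t)$ is small.

### 3.2 Model based clustering

**Corollary 3.** Let $\mathcal F$ be the $K_0$-component Gaussian mixtures on $\mathbb R^d$ with arbitrary weights, means of norm at most $R$, and covariance eigenvalues in $[v,V]$, where $0<v<V$. Let $\pi$ be uniform on this convex parameter set. Then (A1)–(A2) hold, and the sets $U_j$ can be chosen, with
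$$p=K_0-1+\frac{K_0d(d+3)}2,\qquad A=1+\frac R{\sqrt v}+\frac{\sqrt d\,V}{v},$$
$$a\ge\frac{1}{4(m+1)}\min\Big\{1,\frac{\sqrt v}{4\sigma(m+1)}\Big\}.$$

The sampling term in Theorem 2 is therefore $\sqrt{K_0d^2/n}$ up to logarithms. No separation between components and no lower bound on the weights are needed. Theorem 3 also holds at overfitted and other singular parameter values.

## 4 Discussion

A proper generative model can keep the user's prior, reproduce the parametric posterior on clean data, and withstand adversarial contamination and displacement at nearly the optimal constant. The tilts in (2.2) provide the robustness. The vector $\beta$ keeps the nonparametric component away from $\mathcal F$. This gives the slices enough prior mass, and it also lets the parametric component dominate on clean data.

The results have limits. They require a compact parameter set, although in Section 3 its size enters only through a logarithm. The sets $\mathcal G_\ell$ can be exponentially large in $p$, and we have no efficient algorithm. The constants in $r_n(t)$ are conservative, and Proposition 1(b) establishes sharpness in $n$ only. Under contamination we prove concentration, but neither efficiency nor exact coverage.

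---

# Supplementary material

Section S1 proves Theorems 1–3. Section S2 proves Proposition 1 and the corollaries. Section S3 contains the auxiliary lemmas, which do not rely on the earlier sections apart from the notation in S1.1.

## S1 Proofs of Theorems 1–3

### S1.1 Preliminaries

Fix $x$. For a distribution $Q$ with density $q$, write
$$L(Q)=\prod_{i=1}^nq(x_i),\qquad Z=\int L(Q)\,M(dQ).$$
Let $\ell_n$ be the smallest integer with $2^{\ell_n}\ge\sqrt n$, so that $2^{\ell_n}<2\sqrt n$. Put
$$N_n=2\Big(\frac{256A\sqrt n}{\gamma}\Big)^{2p},\qquad \delta=\Big(\frac a{8An}\Big)^2 .$$

Let $J=0$ when $P$ is drawn from the first component in (2.4), and $J=1$ otherwise. On $\{J=1\}$ the prior measure of $(\theta,P)$ is
$$\eta\,\frac{1\{Q\in S_\theta\}}{M(S_\theta)}\,\pi(d\theta)\,M(dQ).\tag{S.1}$$
The slice condition is jointly measurable, because $\Delta$ involves countably many functions and (2.3) can be checked on a countable dense set of $\theta'$.

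We use two inequalities of Hoeffding (1963), valid for $g$ with values in $[0,1]$. First, $\log Qe^{\lambda g}\le\lambda Qg+\lambda^2/8$ for all real $\lambda$. Second, for independent $Y_i$ with average law $P_0$, we have $\Pr(|\nu_Yg-P_0g|>r)\le2e^{-2nr^2}$.

### S1.2 Proof of Theorem 1

By Lemma S2, the $Q$-marginal of (S.1) has an $M$-density lying between
$$\eta\Big\{\frac{\gamma\,\Delta(Q,\mathcal F)}{2A}\Big\}^p\qquad\text{and}\qquad2\eta.\tag{S.2}$$
By (A1) and Lemma S3, the marginal likelihood of (2.4) is positive and finite, so the posterior is well defined.

Write $r=r_n(t)$ and note that $r\ge n^{-1/2}$. If $n\le3$, then $r>1$ and (2.5) is trivial. Assume $n\ge4$.

**Step 1 (the denominator).** By (S.2) and Lemma S6, the marginal likelihood is at least
$$\frac\eta2\Big(\frac{\gamma\delta}{2A}\Big)^pZ.\tag{S.3}$$

**Step 2 (the numerator).** Let
$$Z_r=\int1\{\Delta(Q,\nu_x)>r\}\,L(Q)\,M(dQ).$$
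By (S.2), the event $\{J=1,\ \Delta(P,\nu_x)>2r\}$ contributes at most $2Z_r$ to the numerator of Bayes' formula.

For the event with $J=0$, let $Q_{\theta,\beta}$ be the distribution (2.2) with $h=f_\theta$ and $K=0$. If $\beta\in[0,1/n]^m$, its density is at least $e^{-1/n}f_\theta$ everywhere. Hence
$$L(Q_{\theta,\beta})\ge e^{-1}L(F_\theta),\qquad \Delta(Q_{\theta,\beta},F_\theta)\le\mathrm{TV}(Q_{\theta,\beta},F_\theta)\le1/n\le r .$$
Under $M$, the event that $h$ is drawn from the family, $K=0$ and $\beta\in[0,1/n]^m$ has probability $n^{-m}/4$. Therefore
$$\int1\{\Delta(F_\theta,\nu_x)>2r\}\,L(F_\theta)\,\pi(d\theta)\le4e\,n^mZ_r .$$
The whole numerator is thus at most $13n^mZ_r$. By Lemma S4, $Z_r\le8nN_ne^{-nr^2}Z$.

**Step 3 (the ratio).** Dividing by (S.3) and using $m=8p$,
$$
\begin{aligned}
\Pi\{\Delta(P,\nu_x)>2r\mid x\}
&\le\frac{416\,n}{\eta}\Big(\frac{2^{23}A^5n^{11}}{\gamma^3a^2}\Big)^pe^{-nr^2}\\
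&\le\frac1\eta\Big(\frac{8An}{a\gamma}\Big)^{12p}e^{-nr^2}=e^{-t}.
\end{aligned}
$$
The second inequality uses $416n\le(2^9n)^p$ and $2^{32}\le8^{12}$. This proves (2.5).

Under both components of the prior, $P\in S_\theta$. So (2.6) follows from (2.3), (2.5) and the triangle inequality for $\Delta$. ∎

### S1.3 Proof of Theorem 2

Let $r=r_n(t)$. By Lemma S1(c), Hoeffding's inequality and a union bound,
$$\Pr\{\Delta(\nu_Y,P_0)>r\}\le2N_ne^{-2nr^2}\le e^{-t},\tag{S.4}$$
since $2N_n\le\{8An/(a\gamma)\}^{12p}$. Off this event, for every $x$ and $\theta^\star$,
$$\Delta(\nu_x,F_{\theta^\star})\le\mathrm D(\nu_x,\nu_Y)+r+\mathrm D(P_0,F_{\theta^\star}).$$
Substitute this in (2.6) with $\theta'=\theta^\star$, and use $3(2+\gamma)\le9$. ∎

### S1.4 Proof of Theorem 3

Given $J=0$, the posterior of $\theta$ is exactly $\pi(\cdot\mid Y)$. It therefore suffices to bound $\mathbb E\,\Pi(J=1\mid Y)$. Take $x=Y$ and $r=r_n(\log n)$. By (2.5) and (S.4),
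$$\mathbb E\,\Pi\{\Delta(P,F_{\theta^\star})>3r\mid Y\}\le2/n.\tag{S.5}$$

It remains to treat the event $E=\{J=1,\ \Delta(P,F_{\theta^\star})\le3r\}$. Let $T$ be the integral of $L(P)/L(F_{\theta^\star})$ over $E$ with respect to the prior. By Fubini's theorem, $\mathbb ET$ is the prior probability of $E$. So (S.2) and Lemma S5 give
$$\mathbb ET\le2\eta\,(24r/a)^{8p}.$$

Let $B=\{\theta:\mathrm{TV}(F_\theta,F_{\theta^\star})\le n^{-2}\}$, so that $\pi(B)\ge(An^2)^{-p}$. Let $H$ be the mixture of the laws $F_\theta^{\otimes n}$ under $\pi(\cdot\mid B)$, and let $W=dH/dF_{\theta^\star}^{\otimes n}$. Then $\mathrm{TV}(H,F_{\theta^\star}^{\otimes n})\le1/n$. Since $H(W<1/2)\le\frac12\Pr(W<1/2)$, it follows that $\Pr(W<1/2)\le2/n$.

On $\{W\ge1/2\}$, the marginal likelihood divided by $L(F_{\theta^\star})$ is at least $(1-\eta)\pi(B)/2$. Hence
$$\mathbb E\,\Pi(E\mid Y)\le\frac2n+\frac{2\,\mathbb ET}{(1-\eta)\pi(B)}\le\frac2n+\frac{4\eta}{1-\eta}(An^2)^p\Big(\frac{24r}a\Big)^{8p}.$$
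Adding (S.5) completes the proof. ∎

## S2 Proofs of Proposition 1 and the corollaries

**Proof of Proposition 1.** (a) Let the two distributions be at $\mathrm D$-distance $s>0$. Take $Y_i$ i.i.d. from their equal mixture $P_0$, and $x=Y$. Then $P_0$ is at distance $s/2$ from each. For large $n$, the proposed radius $cs/2+o(1)$ is below $s$. Applying the proposed bound to both choices of $\theta^\star$, each of the two points has mass at most $e^{-1}$. This is impossible.

(b) The likelihood ratio of the contaminated sample with respect to $F_0^{\otimes n}$ has second moment
$$\{1+\varepsilon_n^2(e^{4C^2}-1)\}^n .$$
This is at most $n^{b/2}$ if $c^2=be^{-4C^2}/2$. By the Cauchy–Schwarz inequality and $\mathrm{TV}^2\le\mathrm{TV}$, the expected distance between $\widetilde\Pi_n$ and the standard posterior is then $O(n^{-b/4})$ under contamination.

The standard posterior is $\mathrm N(\bar Y,1/n)$ truncated to $[-1,1]$, and $\bar Y=2C\varepsilon_n+O_P(n^{-1/2})$. Since $\sqrt n\,\varepsilon_n\to\infty$, its mass on $\{\theta>C\varepsilon_n\}$ tends to one in probability. ∎

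**Proof of Corollary 1.** On the event $\{\Delta(P,\nu_x)\le2r_n(t)\}$ we have $\Delta(P,\mathcal F)\ge\Delta(\nu_x,\mathcal F)/2>0$, and so $J=1$. Given $J=1$ and $P=Q$, the parameter $\theta$ is independent of the data. By (S.1) and Lemma S2, its conditional $\pi$-density is at most
$$\frac2{\pi\{\theta:Q\in S_\theta\}}\le2\Big\{\frac{2A}{\gamma\,\Delta(Q,\mathcal F)}\Big\}^p .$$
Combine this with (2.5). ∎

**Proof of Corollaries 2 and 3.** Assumption (A1) is clear. For a convex body $\Theta\subset\mathbb R^p$ and $0<\tau\le1$, the set $\theta+\tau(\Theta-\theta)$ lies in $\Theta$ and has uniform probability $\tau^p$. So (A2) holds if every member of this set is within total variation $A\tau$ of $F_\theta$.

Along the segment between $(\mu,\Sigma)$ and $(\mu',\Sigma')$, the Gaussian score has variance at most $\|\mu-\mu'\|^2/v+\|\Sigma-\Sigma'\|_{\mathrm F}^2/v^2$. Integrating along the segment gives
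$$\mathrm{TV}\{\mathrm N(\mu,\Sigma),\mathrm N(\mu',\Sigma')\}\le\frac{\|\mu-\mu'\|}{2\sqrt v}+\frac{\|\Sigma-\Sigma'\|_{\mathrm F}}{2v}.$$
In the set above, means change by at most $2R\tau$ and covariances by at most $\sqrt dV\tau$ in Frobenius norm. Weights change by at most $\tau$ in total variation. This gives the stated $A$ for mixtures, and $A=R$, $p=d$ for the mean.

To bound $a$, let $U_j$ be the set where the fractional part of $y_1/\sqrt v$ lies in $(j/(m+1),(j+1)/(m+1))$, with $v=1$ for the mean. For a normal variable with variance at least one, the Fourier series shows that its fractional part has density at least $1-2\sum_{k\ge1}e^{-2\pi^2k^2}\ge1/2$. The middle half of each interval therefore has probability at least $1/\{4(m+1)\}$ under every $F_\theta$. There we have $u_j\ge\min[1,\sqrt v/\{4\sigma(m+1)\}]$. This proves the bound on $a$ in Corollary 3, and the bound on $r_n(t)$ in Corollary 2.

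Finally, for the mean, let $e$ be the unit vector along $\theta-\theta^\star$, and put $g(y)=\Phi\{e^\top(y-(\theta+\theta^\star)/2)\}$. Then $g\in\mathcal G$, so
$$\mathrm D(F_\theta,F_{\theta^\star})\ge F_\theta g-F_{\theta^\star}g=2\Phi\Big(\frac{\|\theta-\theta^\star\|}{2\sqrt2}\Big)-1 .$$
Theorem 2 now gives the radius in Corollary 2. The radius is convex in $b$, vanishes at $b=0$, and is less than $2$ at $b=1/2$. It is therefore at most $4b$ on $[0,1/2]$. ∎

## S3 Auxiliary results

**Lemma S1.**

(a) For $0<s\le1$, a maximal subset of $\mathcal F$ with pairwise total variation distances exceeding $s$ is an $s$-net with at most $(2A/s)^p$ elements.

(b) $\Delta(F_\theta,F_{\theta'})\ge(1-\gamma/8)\,\mathrm D(F_\theta,F_{\theta'})$ for all $\theta,\theta'$.

(c) $|\mathcal G_{\ell_n}|\le N_n$. If $r\ge n^{-1/2}$ and $\Delta(P,Q)>r$, then $|Pg-Qg|>r$ for some $g\in\mathcal G_{\ell_n}$.

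*Proof.* (a) The balls of radius $s/2$ around the points are disjoint, and each has prior mass at least $\{s/(2A)\}^p$. Maximality gives the net property.

(b) Let $s=\mathrm D(F_\theta,F_{\theta'})>0$, and choose $\ell\ge0$ with $2^{-\ell-1}<s\le2^{-\ell}$. Approximate both distributions within $s_\ell$ by points of the level $\ell$ net, and let $g$ be the potential for that pair. Then
$$F_\theta g-F_{\theta'}g\ge s-4s_\ell\ge(1-\gamma/8)s .$$
Since $2^{-\ell}\ge s$, the level $\ell$ term of $\Delta$ is at least $(1-\gamma/8)s$.

(c) By (a),
$$|\mathcal G_\ell|\le8p+2+\sum_{j\le\ell}\Big(\frac{128A2^j}\gamma\Big)^{2p}\le2\Big(\frac{128A2^\ell}\gamma\Big)^{2p}.$$
Now use $2^{\ell_n}<2\sqrt n$. For the last claim, levels $\ell\ge\ell_n$ contribute at most $n^{-1/2}$ to $\Delta$, and the sets $\mathcal G_\ell$ are nested. ∎

**Lemma S2.** For every $\theta$, we have $F_\theta\in S_\theta$ and $M(S_\theta)\ge1/2$. For every $Q$,
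$$\pi\{\theta:Q\in S_\theta\}\ge\Big\{\frac{\gamma\,\Delta(Q,\mathcal F)}{2A}\Big\}^p .$$

*Proof.* Suppose that $\Delta(Q,F_\theta)\le(1+\gamma/2)\Delta(Q,\mathcal F)$. By Lemma S1(b), for every $\theta'$,
$$\mathrm D(F_\theta,F_{\theta'})\le\frac{\Delta(F_\theta,Q)+\Delta(Q,F_{\theta'})}{1-\gamma/8}\le\frac{2+\gamma/2}{1-\gamma/8}\,\Delta(Q,F_{\theta'})\le(2+\gamma)\Delta(Q,F_{\theta'}).$$
Hence $Q\in S_\theta$. The supposition holds for $Q=F_\theta$. It also holds whenever $F_\theta$ is within total variation $\gamma\Delta(Q,\mathcal F)/2$ of a best approximation to $Q$. The last claim of the lemma then follows from (A2).

With $M$-probability $1/2$, $Q$ is supported on $U_*$. In that case $\Delta(Q,F_{\theta'})\ge Qu_*-F_{\theta'}u_*\ge1/2$ for every $\theta'$. Since $\mathrm D\le1$, such a $Q$ belongs to every slice. ∎

**Lemma S3.** $0<Z<\infty$ for every $x$.

*Proof.* Positivity follows from (A1). Let $\Lambda=\sum_{k\le K}|\lambda_k|$, and let $B_i$ be the ball of radius $\sigma/(1+\Lambda)$ around $x_i$. On $B_i$, the exponent in (2.2) is at least its value at $x_i$ minus $2$. If $h(x_i)=0$ then $q(x_i)=0$. Otherwise,
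$$q(x_i)\le\frac{e^2h(x_i)}{\int_{B_i}h}\le C_i(1+\Lambda)^d$$
for a non-random constant $C_i$. For $h=f_\vartheta$, the last inequality follows from (A1) and compactness. For the uniform base density, it follows from the convexity of $U_*$. Since $\Lambda$ has moments of all orders, $Z<\infty$. ∎

**Lemma S4 (tilting).** For $n\ge4$, $r\ge n^{-1/2}$ and every $x$,
$$\int1\{\Delta(Q,\nu_x)>r\}\,L(Q)\,M(dQ)\le8nN_ne^{-nr^2}Z .$$

*Proof.* Draw $Q\sim M$ and an independent copy $(\lambda,g)$ of $(\lambda_1,g_1)$. Let $Q'$ have density $qe^{\lambda g}/Qe^{\lambda g}$. Since $K+1$ has the law of $K$ given $K\ge1$, the density of $Q'$ has the law of $q$ given $K\ge1$. This event has probability $1/2$, so
$$\mathbb EL(Q')\le2Z.\tag{S.6}$$

Put $z=\nu_xg-Qg$. Hoeffding's first inequality gives
$$L(Q')=L(Q)\exp\{n\lambda\,\nu_xg-n\log Qe^{\lambda g}\}\ge L(Q)\exp(n\lambda z-n\lambda^2/8).$$
For $n\ge4$, the average of the last exponential over $\lambda\sim\mathrm N(0,1)$ is
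$$(1+n/4)^{-1/2}\exp\Big(\frac{2n^2z^2}{n+4}\Big)\ge n^{-1/2}e^{nz^2}.$$

Suppose that $\Delta(Q,\nu_x)>r$. By Lemma S1(c), some member of $\mathcal G_{\ell_n}$ has $|z|>r$. The random function $g$ equals that member with probability at least $2^{-\ell_n-1}/N_n\ge1/(4\sqrt nN_n)$. Hence
$$\mathbb E\{L(Q')\mid q\}\ge1\{\Delta(Q,\nu_x)>r\}\,L(Q)\,\frac{e^{nr^2}}{4nN_n}.$$
Integrate over $Q$ and apply (S.6). ∎

In the last two lemmas, fix all the variables in (2.2) except $\beta$, and write $Q_\beta$ for the resulting distribution.

**Lemma S5.** For every $\theta$ and $s>0$, the set $\{\beta\in[0,1]^m:\Delta(Q_\beta,F_\theta)\le s\}$ has Lebesgue measure at most $(8s/a)^m$.

*Proof.* We may assume that $s\le a/2$ and that the set is nonempty. For $\beta$ in the set and $0\le j\le m$,
$$|Q_\beta u_j-F_\theta u_j|\le s\le F_\theta u_j/2 .$$
Hence $Q_\beta u_j>0$ and $|\log(Q_\beta u_j/F_\theta u_j)|\le2s/a$.

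The sets $U_j$ are disjoint and $u_j$ vanishes outside $U_j$. So for $j\ge1$,
$$\log(Q_\beta u_j/Q_\beta u_0)=\beta_j+c_j,$$
where $c_j$ does not depend on $\beta$. The left side is within $4s/a$ of $\log(F_\theta u_j/F_\theta u_0)$. Each $\beta_j$ is therefore confined to a fixed interval of length $8s/a$. ∎

**Lemma S6.** For every $n$ and every $x$,
$$\int1\{\Delta(Q,\mathcal F)>\delta\}\,L(Q)\,M(dQ)\ge Z/2 .$$

*Proof.* Let $E=\{\beta\in[0,1]^m:\Delta(Q_\beta,\mathcal F)\le\delta\}$. Take a $\delta$-net from Lemma S1(a), and apply Lemma S5 with $s=2\delta$ at each of its points. This shows that $E$ has measure at most $(2A/\delta)^p(16\delta/a)^m$.

If $\|\beta-\beta'\|_\infty\le1/n$, the two densities are within a factor $e^{2/n}$ of each other everywhere, so $L(Q_\beta)\le e^2L(Q_{\beta'})$. For each $\beta\in[0,1]^m$, such points $\beta'$ fill a subset of the cube of volume at least $n^{-m}$. Thus
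$$L(Q_\beta)\le e^2n^m\int_{[0,1]^m}L(Q_{\beta'})\,d\beta' .$$
With $m=8p$, we obtain
$$\int_EL(Q_\beta)\,d\beta\le e^2\Big\{\frac{2A}\delta\Big(\frac{16n\delta}a\Big)^8\Big\}^p\int_{[0,1]^m}L(Q_\beta)\,d\beta .$$
The expression in braces equals $(128A^3n^2/a^2)\{a/(4A^2n)\}^8$, which is at most $1/512$. The factor multiplying the integral is therefore less than $1/2$. Integrating over the remaining variables in (2.2) proves the lemma. ∎
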